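\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Asymptotically exact data augmentation:\\ total variation bounds from a midpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotically exact data augmentation (AXDA) makes inference easier by replacing a target distribution with a smoothed one. The main theorem of Vono, Dobigeon and Chainais bounds the resulting total variation error, for a Lipschitz potential, through a ratio of parabolic cylinder functions. This paper derives that theorem from one observation: two shifts of the target both dominate a multiple of the shift halfway between them. The proof takes a few lines and treats densities and likelihoods at once. Its bound is smaller than the original one in every dimension and at every tolerance. The first-order constant is divided by four and is then optimal for likelihoods. A second midpoint inequality gives the companion theorem for gradient-Lipschitz potentials, without its convexity and moment assumptions.
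\end{abstract}

\section{Introduction}

Auxiliary variables have been a standard tool of Bayesian computation since the work of \cite{TannerWong1987}. An augmentation which preserves the target $\pi$ usually has to be designed for the model at hand. For this reason, \cite{Vono2019} and \cite{Rendell2021} considered augmentations whose marginal $\pi_\rho$ only approaches $\pi$ as a tolerance $\rho$ goes to zero. \cite{Vono2021} gathered such schemes under the name asymptotically exact data augmentation (AXDA) and quantified their bias. Their main result, Theorem~1 in that article, bounds $\TV{\pi_\rho-\pi}$ for Gaussian smoothing of a Lipschitz potential. Their Theorem~2 deals with convex and gradient-Lipschitz potentials.

This paper gives a simpler proof of the first theorem, and also of the second. The original proofs estimate the ratio $\pi_\rho/\pi$ from both sides. We instead write down one function which lies below both densities and whose mass is known at sight.

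Section~\ref{sec:model} recalls the result to be proved and writes $\pi_\rho$ as a mixture. Section~\ref{sec:related} reviews the existing arguments and the ideas that we borrow. Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:illustration} examines their sharpness on an example. Complete proofs, which rely on no result of the cited works, are in the supplementary material that follows the conclusion.

\section{Asymptotically exact data augmentation}
\label{sec:model}

This section fixes the setting, which is that of \citet[Section 4.3]{Vono2021}. A distribution and its probability density function (pdf) share the same symbol, and $\nr{\cdot}$ is the Euclidean norm.

\subsection{Motivations}

Let $\theta\in\R^d$. The target is either a pdf of $\theta$ or a likelihood,
\begin{equation}
\pi(\theta)\propto e^{-f(\theta)}
\qquad\text{or}\qquad
\pi(y|\theta)\propto e^{-f(y;\theta)}, \label{eq:target}
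\end{equation}
with a real-valued potential $f$. A likelihood is viewed as a pdf of $y$, with respect to any $\sigma$-finite measure, at a fixed value of $\theta$. \cite{Vono2021} state their assumptions for $f=-\log\pi$. Accordingly, the normalizing constant in \eqref{eq:target} does not depend on $\theta$ unless we say otherwise.

Their main theorem asserts that, if $f$ is $L_f$-Lipschitz in $\theta$, the smoothed target $\pi_\rho$ defined below satisfies
\begin{equation}
\TV{\pi_\rho-\pi}\le 1-\Delta_d(\rho),
\qquad
\Delta_d(\rho)=\frac{D_{-d}(L_f\rho)}{D_{-d}(-L_f\rho)}. \label{eq:goal}
\end{equation}
Here $\TV{p-q}=\frac12\int|p-q|$, and $D_{-d}$ is the parabolic cylinder function
\begin{equation}
D_{-d}(a)=\frac{e^{-a^2/4}}{\Gamma(d)}\int_0^\infty e^{-ax-x^2/2}x^{d-1}\,\mathrm{d}x. \label{eq:D}
\end{equation}

\subsection{Model}

Gaussian AXDA evaluates the target at an auxiliary variable $z=\theta+\rho\xi$, where $\rho>0$ and $\xi\sim\mathcal N(0,I_d)$, and then integrates $z$ out. To handle both cases of \eqref{eq:target} together, we define for $h\in\R^d$ the shifted target
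\begin{equation*}
p_h=\pi(\cdot+h)\qquad\text{or}\qquad p_h=\pi(\cdot\,|\,\theta+h).
\end{equation*}
In either case,
\begin{equation}
\int p_h=1,\qquad \pi=p_0,\qquad \pi_\rho=\E[p_{\rho\xi}]. \label{eq:mixture}
\end{equation}
Throughout, $\E$ is the expectation over $\xi$. Unlabeled integrals run over $\theta$ for a pdf and over $y$ for a likelihood.

\section{Revisiting existing arguments}
\label{sec:related}

Before stating the bounds, we describe the closest earlier arguments and say what is taken from each.

\subsection{Two-sided control of the density ratio}

\cite{Vono2021} bound the ratio of the unnormalized densities from above by a radial integral, which they evaluate with a tabulated formula. They deduce an inequality between the two normalizing constants. They then split the total variation distance by the triangle inequality, determine the sign of each integrand, and show that the two terms coincide. A lower bound on the ratio, by a second radial integral, concludes. Our proof of \eqref{eq:goal} needs none of these steps. Their two-sided estimate reappears only in the extension to products (Proposition~\ref{prop:product}).

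\cite{Vono2022} extended \eqref{eq:goal} to sums of potentials composed with linear maps, keeping the parabolic cylinder functions. They also obtained a non-asymptotic bound of order $\rho^2d$ for a smooth potential, so the rate in Theorem~\ref{thm:smooth} below is not new.

\subsection{Averaging over shifts}

A classical way to compare a pdf with its smoothed version is to average the inequality $\int|p_h-p_0|\le\nr{h}\int\nr{\nabla\pi}$; see for instance \citet[Theorem E.1]{Hore2026}. We also average over shifts, and for a continuously differentiable pdf this argument already gives Corollary~\ref{cor:linear}. It does not give \eqref{eq:goal}, since its bound is linear in $\rho$ and eventually exceeds one.

\subsection{Common minorants}

Since $|p-q|=p+q-2\min(p,q)$, any two pdfs $p,q$ and any measurable $g\ge0$ satisfy
\begin{equation}
g\le p\ \text{ and }\ g\le q
\quad\Longrightarrow\quad
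\TV{p-q}=1-\int\min(p,q)\le1-\int g. \label{eq:minorant}
\end{equation}
This is the familiar minorization principle of coupling theory, which goes back to Doeblin; see \cite{Lindvall1992}.

Families whose log-density is Lipschitz in a parameter are also studied in differential privacy \citep{Koufogiannis2015}. Our argument contains the two-point bound $\TV{p_h-p_0}\le1-e^{-L_f\nr{h}/2}$, which we do not claim as new. Its right-hand side is the total variation of the Laplace mechanism \citep{Ghazi2023}. It can be deduced from the group privacy limit of \cite{Dong2022}, who chain an unbounded number of small steps. Here one intermediate point is enough.

\section{Theoretical guarantees}
\label{sec:theory}

This section states the results. The bounds for Lipschitz potentials involve
\begin{equation*}
m(a)=\E\big[e^{-a\nr{\xi}}\big],\qquad a\in\R,
\end{equation*}
which is a finite, positive and decreasing function with $m(0)=1$.

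\subsection{Assumptions}

Each result uses one of the following conditions.
\begin{enumerate}
\item[$(A_1)$] $|f(\theta)-f(\eta)|\le L_f\nr{\theta-\eta}$ for all $\theta,\eta\in\R^d$. For a likelihood, this is required of every $f(y;\cdot)$ with the same $L_f$.
\item[$(A_2)$] $f$ is differentiable and $\nr{\nabla f(\theta)-\nabla f(\eta)}\le M_f\nr{\theta-\eta}$ for all $\theta,\eta\in\R^d$.
\end{enumerate}

\subsection{Bounds on the total variation distance}

\noindent\textbf{Lipschitz potential --} The first result contains \eqref{eq:goal}.

\begin{theorem}
\label{thm:lipschitz}
Let $\pi$ be a pdf or a likelihood whose potential satisfies $(A_1)$. For all $d\ge1$ and $\rho>0$,
\begin{equation}
\TV{\pi_\rho-\pi}\le1-m(L_f\rho/2)\le1-m(L_f\rho)\le1-\Delta_d(\rho). \label{eq:main}
\end{equation}
The last two bounds remain valid for a likelihood whose normalizing constant depends on $\theta$.
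\end{theorem}

The reason is that $p_0$ and $p_h$ both lie above $e^{-L_f\nr{h}/2}p_{h/2}$, and $p_{h/2}$ has mass one. Gaussianity serves only to compare the result with $\Delta_d(\rho)$. The first inequality in \eqref{eq:main} holds whatever the law of $\xi$, including for the Cauchy kernel.

\begin{corollary}
\label{cor:linear}
Under $(A_1)$, for every $\rho>0$,
\begin{equation*}
\TV{\pi_\rho-\pi}\le\frac{\mu_d}{2}L_f\rho,
\qquad\text{where}\quad
\mu_d=\E\nr{\xi}=\frac{\sqrt2\,\Gamma((d+1)/2)}{\Gamma(d/2)}\le\sqrt d.
\end{equation*}
\end{corollary}

In comparison, Corollary~1 of \cite{Vono2021} gives $2\mu_dL_f\rho+o(\rho)$.

\medskip
\noindent\textbf{Gradient-Lipschitz potential --} For a smooth potential, we view $0$ as the midpoint of $h$ and $-h$.

\begin{theorem}
\label{thm:smooth}
Let $\pi$ be a pdf of $\theta$ whose potential satisfies $(A_2)$. For all $d\ge1$ and $\rho>0$,
\begin{equation}
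\TV{\pi_\rho-\pi}\le1-(1+\rho^2M_f)^{-d/2}. \label{eq:smooth}
\end{equation}
\end{theorem}

Theorem~2 of \cite{Vono2021} further assumes that $f$ is convex and that $\mathsf M_f=\int\nr{\nabla f}^2\pi$ is finite. Its bound is
\begin{equation*}
1-(1+2\rho^2M_f)^{-d/2}\left(1-\frac{\rho^4M_f\mathsf M_f}{1+2\rho^2M_f}\right).
\end{equation*}
It follows from \eqref{eq:smooth}, because the last factor is at most one and $1+2\rho^2M_f\ge1+\rho^2M_f$.

\medskip
\noindent\textbf{Sum of Lipschitz potentials --} For completeness, we also recover Corollary~3 of \cite{Vono2021}, in which the factors of $\pi$ are smoothed separately.

\begin{proposition}
\label{prop:product}
Let $f_1,\dots,f_J$ satisfy $(A_1)$, let $\rho_1,\dots,\rho_J>0$, and let
\begin{equation*}
\pi\propto\prod_{j=1}^Je^{-f_j(\theta)},
\qquad
\pi_\rho\propto\prod_{j=1}^J\E\big[e^{-f_j(\theta+\rho_j\xi)}\big].
\end{equation*}
Both are normalized over $\theta$, or over $y$ when $f_j=f_j(y;\cdot)$ and $\pi$ is a likelihood. Then
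\begin{equation*}
\TV{\pi_\rho-\pi}\le1-\prod_{j=1}^J\frac{D_{-d}(L_{f_j}\rho_j)}{D_{-d}(-L_{f_j}\rho_j)}.
\end{equation*}
\end{proposition}

Together, Theorem~\ref{thm:lipschitz} and the case $J=1$ show that \eqref{eq:goal} holds whether a likelihood is normalized before or after smoothing.

\section{Illustration on a Laplace likelihood}
\label{sec:illustration}

This section shows that little is lost in Theorem~\ref{thm:lipschitz}. For $L>0$, consider
\begin{equation*}
\pi(y|\theta)=\frac L2\exp\big(-L\,\big|y-\nr{\theta}\big|\big),\qquad y\in\R,\ \theta\in\R^d,
\end{equation*}
which satisfies $(A_1)$ with $L_f=L$. Fix $\theta=0$. The event $\{y\le0\}$ has probability $\frac12e^{-L\nr{h}}$ under $p_h$. Its probability is thus $\frac12$ under $\pi$ and $\frac12m(L\rho)$ under $\pi_\rho$, so that
\begin{equation}
\frac{1-m(L\rho)}{2}\le\TV{\pi_\rho-\pi}\le1-m(L\rho/2). \label{eq:sharp}
\end{equation}
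Since $m$ decreases, the two sides differ by a factor of at most two for all $d$ and $\rho$. Since $m'(0)=-\mu_d$, both equal $\mu_dL\rho/2+o(\rho)$ as $\rho\to0$. The constant in Corollary~\ref{cor:linear} is therefore optimal for likelihoods in every dimension. We make no such claim for pdfs of $\theta$.

For example, when $d=1$ and $L\rho=0.1$, \eqref{eq:sharp} places the distance between $0.037$ and $0.039$, whereas $1-\Delta_1(\rho)\approx0.148$.

\section{Conclusion}

Both total variation theorems for Gaussian AXDA follow by averaging a midpoint inequality. This gives smaller bounds than the original ones and, in the smooth case, requires fewer assumptions. In the Lipschitz case, the argument applies to any smoothing kernel, and special functions are needed only to recognize the earlier statement.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIALS}
\end{center}

\appendix
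\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lipschitz}}

By $(A_1)$, the map $h\mapsto\log p_h$ is $L_f$-Lipschitz at each point. Since $h/2$ is at distance $\nr{h}/2$ from both $0$ and $h$,
\begin{equation*}
e^{-L_f\nr{h}/2}\,p_{h/2}\le\min(p_0,p_h).
\end{equation*}
Take $h=\rho\xi$ and let $g$ be the expectation of the left-hand side. By \eqref{eq:mixture} and Tonelli's theorem,
\begin{equation*}
g\le\pi,\qquad g\le\pi_\rho,\qquad\int g=m(L_f\rho/2).
\end{equation*}
Hence \eqref{eq:minorant} gives $\TV{\pi_\rho-\pi}\le1-m(L_f\rho/2)$.

It remains to compare constants. The density of $\nr{\xi}$ on $(0,\infty)$ is proportional to $x^{d-1}e^{-x^2/2}$, so the definition \eqref{eq:D} yields, for $a\ge0$,
\begin{equation}
\frac{D_{-d}(a)}{D_{-d}(-a)}=\frac{m(a)}{m(-a)}\le m(a)\le m(a/2). \label{eq:ratio}
\end{equation}
With $a=L_f\rho$, this proves \eqref{eq:main}.

For the last assertion, let $\pi(y|\theta)=e^{-f(y;\theta)}/C(\theta)$. Integrating $e^{-f(y;\theta)}\le e^{L_f\nr{\theta-\eta}}e^{-f(y;\eta)}$ over $y$ shows that $\log C$ is $L_f$-Lipschitz. The first paragraph then applies with $2L_f$ in place of $L_f$ and gives the bound $1-m(L_f\rho)$. \qed

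\subsection{Proof of Corollary \ref{cor:linear}}

Apply $1-e^{-t}\le t$ with $t=L_f\rho\nr{\xi}/2$ in the first bound of \eqref{eq:main}. The stated value of $\mu_d$ is the mean of the chi distribution, and $\mu_d^2\le\E\nr{\xi}^2=d$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

By $(A_2)$,
\begin{equation*}
f(\theta+h)+f(\theta-h)-2f(\theta)
=\int_0^1h^T\big(\nabla f(\theta+th)-\nabla f(\theta-th)\big)\,\mathrm{d}t
\le M_f\nr{h}^2.
\end{equation*}
Therefore
\begin{equation*}
\frac{p_h+p_{-h}}{2}\ge\sqrt{p_hp_{-h}}\ge e^{-M_f\nr{h}^2/2}\,p_0.
\end{equation*}
Take $h=\rho\xi$ and average. Since $\xi$ and $-\xi$ have the same law,
\begin{equation*}
\pi_\rho\ge\E\big[e^{-\rho^2M_f\nr{\xi}^2/2}\big]\,\pi=(1+\rho^2M_f)^{-d/2}\,\pi.
\end{equation*}
The right-hand side also lies below $\pi$, so \eqref{eq:minorant} gives \eqref{eq:smooth}. \qed

\subsection{Proof of Proposition \ref{prop:product}}

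Let $u$ and $v$ be the two products in the statement, so that $\pi=u/\int u$ and $\pi_\rho=v/\int v$. Applying $(A_1)$ in each factor gives $Bu\le v\le Au$, with
\begin{equation*}
B=\prod_{j=1}^Jm(L_{f_j}\rho_j),\qquad A=\prod_{j=1}^Jm(-L_{f_j}\rho_j).
\end{equation*}
Thus $0<\int v\le A\int u$, and $g=(B/A)\pi$ lies below both $\pi_\rho$ and $\pi$. The result follows from \eqref{eq:minorant} and the equality in \eqref{eq:ratio}. \qed

\end{document}
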